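\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\ball}{\mathbb B}
\newcommand{\Lap}{\mathsf L}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\diag}{diag}

\title{The Optimal Cost of Weighing Modes with Stochastic Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a multimodal target, replica exchange stochastic gradient Langevin dynamics must reach the modes and visit them in the right proportions. Rough gradients can make the first task cheap. We determine the cost of the second, over all algorithms. Let the modes form an arbitrary known finite set $S\subset\R^d$, with unknown energies, and let each gradient query carry Gaussian noise of variance $\sigma^2$ per coordinate. When the noise dominates, a high-accuracy sample has minimax expected cost $\Theta(\sigma^2\cR(S))$. Here $\cR(S)$ is the price of the cheapest electrical network in which the $k$th mode, in farthest-point order, is within resistance $\log k$ of the first. The constants do not depend on the dimension, the modes, the barriers or the accuracy. For an individual target, the cost is governed by the least mass of a measure for which the target satisfies a Moser--Trudinger inequality. For $K$ modes of diameter $D$, the worst case is $\Theta(\sigma^2D^2(1+K^{1-2/d}/\log K))$, and an exact sampler attains it. The sampler extends the bias-corrected swapping statistic to all modes at once, where it becomes a Gaussian multiplicative chaos. We also treat arbitrary planar landscapes and high-dimensional wells of unknown shape.
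\end{abstract}

\section{Introduction}

Suppose we wish to sample from $\pi(x)\propto\exp(-U(x))$ using only noisy evaluations of $\nabla U$. The standard tool is stochastic gradient Langevin dynamics (SGLD) \cite{WT}. If $U$ has several deep wells, SGLD needs a time exponential in the barrier height to pass between them. Replica exchange SGLD \cite{Deng} adds a high-temperature chain that crosses barriers, and uses swaps to give each well its correct weight at the low temperature. Both additions consume evaluations of $U$ or its gradient. This paper asks how much of that expense is unavoidable.

\subsection{Background and Motivations}

Lin, Wang and Zhang \cite{LWZ} proposed giving the hot chain a rougher estimator than the cold one. Li, Lin, Zhang and Zhou \cite{LLZZ}, whose paper is our starting point, count the gradient noise as part of the thermal noise, so that a hot chain can be run very cheaply. They also give an unbiased swapping statistic for energy estimates with unequal, state-dependent variances. One of their motivating questions is how large the estimation error may be. Their non-convex bound does not settle it. That bound involves a log-Sobolev constant, which can be exponentially large, and a swapping error that does not vanish with the step size.

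The sharp theory of stochastic gradient sampling concerns unimodal targets. Chen, Chewi, Daskalakis and Rakhlin \cite{CCDR} obtain polylogarithmic dependence on the accuracy under light-tailed noise, with bounds that, beyond log-concavity, scale with a Poincar\'e or log-Sobolev constant. Ou and Wang \cite{OW} find the minimax rate for strongly log-concave targets in fixed dimension. For multimodal targets, tempering has polynomial guarantees with exact oracles \cite{GLR,Son}, and the reweighting of modes that have already been found is studied in \cite{Mon}. Discrete distributions can be sampled from noisy scores approximately by bandit methods \cite{CG}, and exactly by Bernoulli races or pairwise comparisons \cite{DHKN,FKT}. We know of no matching upper and lower bounds, in terms of the geometry of the modes, for sampling from stochastic gradients.

The difficulty is that gradients reveal an energy difference only through integration along paths. Paths to different modes can share queries, which correlates their errors. Moreover, the modes that need precise treatment are not known in advance.

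\subsection{Main Contributions of This Work}

We give the sampler the locations of the modes, so that exploration is free, and determine the cost that remains. The main idea is to regard an allocation of queries as an electrical network. The errors in the estimated energies then form its Gaussian free field, and the bias-corrected weights form the associated multiplicative chaos \cite{Kah}. This random measure can be nearly singular with respect to the target. Even so, under a Moser--Trudinger inequality \cite{Tru,Mos}, a constant expected number of independent copies of it yields an exact sample. Conversely, the queries of every exact sampler satisfy that inequality.

The results are the following.
\begin{enumerate}
\item We find the minimax noise cost of every finite configuration of modes, in every dimension, up to universal constants (Theorem~\ref{thm:main}).
\item We show that the noise cost of an individual target is equivalent to an optimized Moser--Trudinger constant (Theorem~\ref{thm:inst}).
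\item We give an exact sampler with the optimal non-asymptotic cost for $K$ modes of diameter $D$ (Theorem~\ref{thm:Kd}). Its noise cost does not grow with $K$ when $d\le2$. When $d\ge3$, an exact sample is cheaper in the worst case, by a factor $\log K$, than estimating the energies to constant accuracy.
\item We extend the bounds to arbitrary planar landscapes and to strongly convex wells of unknown shape in any dimension (Corollary~\ref{cor:plane} and Theorem~\ref{thm:wells}).
\end{enumerate}

Section~\ref{sec:prelim} sets up the model and Section~\ref{sec:method} describes the sampler. Section~\ref{sec:analysis} states the complexity bounds, Section~\ref{sec:ex} gives applications, and Section~\ref{sec:con} discusses limitations. The longer proofs are in the Appendix. Throughout, $C$ and $c$ are positive universal constants that may change between occurrences, and $|\nu|$ is the total mass of a measure $\nu$.

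\section{Preliminaries}\label{sec:prelim}

\subsection{Stochastic gradient oracles}

Let $\cU_G$ be the set of $U\in C^1(\R^d)$ with $|\nabla U|\le G$, and let $\cU=\bigcup_G\cU_G$. Queried at $x$, the \emph{Gaussian oracle} returns an independent draw from $\cN(\nabla U(x),\sigma^2I)$. This is our default model, and for it we put $B=\max\{\sigma,G\}$. Some results also hold for a \emph{bounded oracle}, whose replies are independent, unbiased and of norm at most $B$. Its law may be unknown and may depend on $x$, as with minibatches.

Fix $S\subset\R^d$ with $|S|=K\ge2$ and positive weights $\lambda$ on $S$. Until Section~\ref{sec:ex}, the target is
\[
\pi_U(x)\propto\lambda(x)e^{-U(x)},\qquad x\in S .
\]
One should think of $\lambda(x)$ as the effective volume of the well at $x$. A sampler knows $S$, $\lambda$ and the oracle parameters. It makes an almost surely finite number $N$ of adaptive queries, anywhere in $\R^d$, and computation between queries is free. It is \emph{$\varepsilon$-accurate} if its output law $\widehat\pi_U$ is within total variation distance $\varepsilon$ of $\pi_U$ for every $U\in\cU_G$. It is \emph{exact} if this holds with $\varepsilon=0$.

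For the Gaussian oracle, let $\nu_U(A)$ be $\sigma^{-2}$ times the expected number of queries in $A$ under $U$. Thus $\E_UN=\sigma^2|\nu_U|$. The chain rule for relative entropy and data processing, used as in bandit lower bounds \cite{KCG}, give the first of the relations
\begin{equation}\label{eq:kl}
\KL(\widehat\pi_U\|\widehat\pi_{U-F})\le\frac12\int|\nabla F|^2d\nu_U,
\qquad
\KL(\pi_U\|\pi_{U-F})=\log\E_{\pi_U}e^{F}-\E_{\pi_U}F .
\end{equation}
The second is a direct calculation.

\subsection{Networks and measurements}

A \emph{network} is a form $\cE(f)=\sum_{\{x,y\}\subset S}c_{xy}(f(x)-f(y))^2$, with $c_{xy}\ge0$, that vanishes only on constants. Its effective resistance is
\[
R(x,y)=\sup\{(f(x)-f(y))^2:\cE(f)\le1\}.
\]
A finite measure $\nu$ on $\R^d$ \emph{supports} $\cE$ if $\cE(F|_S)\le\int|\nabla F|^2d\nu$ for all $F\in\cU$. By cutoff and mollification, it is enough to check this for $F\in C_c^\infty$. The \emph{price} of $\cE$ is the infimum of $|\nu|$ over such measures. Price is homogeneous and subadditive.

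Every finite measure $\nu$ defines a quadratic form
\[
\cE_\nu(f)=\inf\Big\{\int|\nabla F|^2d\nu:F\in\cU,\ F|_S=f\Big\}.
\]
It vanishes on constants. Composing with smooth approximations of the absolute value gives $\cE_\nu(|f|)\le\cE_\nu(f)$, and the choice $f=\mathbf1_x-\mathbf1_y$ shows that its off-diagonal entries are nonpositive. Hence $\cE_\nu$ is a network whenever it vanishes only on constants.

A \emph{wire} of resistance $s$ between $a,b\in\R^d$ is the form $(f(a)-f(b))^2/s$. We call $|a-b|^2/s$ its \emph{wire price}. By Cauchy--Schwarz, the uniform measure of that mass on the segment $[a,b]$ supports it. A finite connected graph of wires whose vertices include $S$ induces a network, by minimizing over the values at the other vertices.

A \emph{measurement} with $\cE$ is a vector $\widehat U=U|_S-h$, known up to an additive constant, where $h$ is centered Gaussian and $\Var(h_x-h_y)=R(x,y)$. Measurements can be obtained from gradient queries.

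\begin{lemma}\label{lem:sim}
\emph{(a)} If $\nu$ supports $\cE$ and $0<\delta<1$, a measurement with $\cE$ can be simulated to total variation error $\delta$ using at most $3\sigma^2|\nu|+CK^2(1+G^2|\nu|)/\delta^2$ queries to the Gaussian oracle.

\emph{(b)} With either oracle, an exact draw from $\cN(U(a)-U(b),s)$ takes at most $C(1+B^2|a-b|^2/s)$ expected queries. Consequently, a network induced by $n$ wires of total wire price $A$ can be measured exactly with at most $C(n+B^2A)$ expected queries.
\end{lemma}
\begin{proof} See Appendix~\ref{app:sim}. \end{proof}

\subsection{Two geometric quantities}

A network $\cE$ satisfies the \emph{Moser--Trudinger inequality} for a positive probability vector $p$ on $S$ if
\begin{equation}\label{eq:MT}
\log\E_pe^{f}-\E_pf\le\tfrac12\cE(f)\qquad\text{for all }f\in\R^S .
\end{equation}
Let $\cM(p)$ be the infimum of the prices of such networks.

Order $S$ by choosing $x_1$ arbitrarily and letting $x_k$ be a point farthest from $\{x_1,\dots,x_{k-1}\}$, at distance $r_k$. Call a network \emph{admissible} if
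\[
R(x_1,x_k)\le\log k,\qquad k=2,\dots,K,
\]
and let $\cR(S)$ be the infimum of the prices of admissible networks.

The points $x_1,\dots,x_k$ are $r_k$-separated. For $2\le i\le k$, take a smooth bump equal to $1$ at $x_i$, supported in the open ball $\ball(x_i,r_k/2)$, with gradient at most $3/r_k$. If $\nu$ supports an admissible network, testing this bump gives $1\le9r_k^{-2}\nu(\ball(x_i,r_k/2))\log k$. The balls are disjoint, so
\begin{equation}\label{eq:pack}
(k-1)\,r_k^2\le9\,\cR(S)\log k,\qquad 2\le k\le K .
\end{equation}

\section{Exact Sampling via Bias Correction}\label{sec:method}

Given a measurement $\widehat U$, define
\begin{equation}\label{eq:kernel}
\widehat S(x,y)=\exp\big\{\widehat U(x)-\widehat U(y)-\tfrac12R(x,y)\big\},
\qquad
P(x,y)=\frac{\lambda(y)\widehat S(x,y)}{\sum_z\lambda(z)\widehat S(x,z)} .
\end{equation}
The statistic $\widehat S(x,y)$ is unbiased for $e^{U(x)-U(y)}$. For two independent errors, it is the swapping statistic of \cite{LLZZ} with unit difference of inverse temperatures. Normalizing destroys unbiasedness but gives detailed balance. This is a many-state form of the penalty method of Ceperley and Dewing \cite{CD}, and is related to pseudo-marginal methods \cite{AR}.

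\begin{lemma}\label{lem:rev}
For every network and every $U$, the matrix $\E P$ is reversible for $p=\pi_U$.
\end{lemma}
\begin{proof}
The matrix $P$ depends only on the increments of $h$. We may therefore take $h\sim\cN(0,\Sigma)$ for any covariance with $\Sigma_{xx}+\Sigma_{yy}-2\Sigma_{xy}=R(x,y)$. Then
\begin{equation}\label{eq:chaos}
P(x,y)=\frac{M(y)e^{\Sigma_{xy}}}{\sum_zM(z)e^{\Sigma_{xz}}},
\qquad M(y)=p(y)e^{h_y-\Sigma_{yy}/2}.
\end{equation}
Weighting the law of $h$ by $e^{h_x-\Sigma_{xx}/2}$ shifts its mean by $\Sigma_{x\cdot}$. Hence $p(x)\E P(x,y)=\E[M(x)M(y)/|M|]$, which is symmetric in $x$ and $y$.
\end{proof}

Put $\kappa(y)=\min_xP(x,y)$. With probability $|\kappa|$, a step of $P$ can be made to forget its starting state. The central estimate is that this probability is bounded below on average, even when individual resistances are large.

\begin{lemma}\label{lem:regen}
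If $\cE$ satisfies \eqref{eq:MT} for $p=\pi_U$, and $P$ is built from a measurement with $320\,\cE$, then $\E|\kappa|\ge1/9$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:regen}. \end{proof}

A suitable network depends on the unknown target. It can be found at a cost of the same order.

\begin{lemma}\label{lem:pilot}
Let $\cE_0$ be admissible. There is a pilot procedure that uses one measurement with $C\cE_0$, and measurements of $O(K)$ single wires of total wire price at most $C\cR(S)$. It returns a network $\cE$ consisting of $C\cE_0$ and $O(K)$ wires between points of $S$, again of total wire price at most $C\cR(S)$. For every $U$, with probability at least $1/2$, this network satisfies \eqref{eq:MT} for $\pi_U$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:pilot}. \end{proof}

We combine these steps by read-once coupling from the past \cite{Wil} with the multigamma coupler \cite{MG}. Starting from any state $x$, repeat the following round with fresh randomness.
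\begin{enumerate}
\item Run the pilot to obtain $\cE$.
\item Measure with $320\,\cE$, and compute $P$ and $\kappa$.
\item With probability $|\kappa|$, \emph{regenerate} by drawing the next state from $\kappa/|\kappa|$. Otherwise draw it from $(P(x,\cdot)-\kappa)/(1-|\kappa|)$.
\end{enumerate}
Output the state held just before the second regeneration.

\begin{lemma}\label{lem:exact}
With exact measurements, the output has law $\pi_U$ and the expected number of rounds is $2/\E|\kappa|\le36$. If Step 1 is replaced by a fixed network, the output still has law $\pi_U$, and the expected number of rounds is still $2/\E|\kappa|$.
\end{lemma}
\begin{proof}
Let $p=\pi_U$, $\bar\kappa=\E\kappa$ and $Q(x,y)=\E P(x,y)-\bar\kappa(y)$. Since $P$ has positive entries, $|\bar\kappa|>0$. The matrix $Q$ is nonnegative, with row sums $1-|\bar\kappa|$. Lemma~\ref{lem:rev}, applied conditionally on the pilot, gives $p=\bar\kappa+pQ$. Therefore
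\[
p=\sum_{n\ge0}\bar\kappa Q^n=\sum_{n\ge0}\frac{\bar\kappa}{|\bar\kappa|}\,Q^n\,|\bar\kappa| ,
\]
and the last expression is the output law. Rounds regenerate independently with probability $|\bar\kappa|$. With the pilot, this is at least $1/18$ by Lemmas~\ref{lem:regen} and~\ref{lem:pilot}.
\end{proof}

A failed pilot can thus delay the sampler but cannot bias it.

\section{Complexity Analysis}\label{sec:analysis}

Let $N^*$ be the infimum of $\sup_{U\in\cU_G}\E_UN$ over all $\varepsilon$-accurate samplers.

\begin{theorem}\label{thm:main}
For all $d,S,\lambda,\sigma,G$ and $0<\varepsilon<1$,
\[
N^*\le C\sigma^2\cR(S)+CK^2\big(1+G^2\cR(S)\big)\varepsilon^{-2}.
\]
There is $G_0=G_0(S,\lambda)$ such that, for all $\sigma>0$, $G\ge G_0$ and $\varepsilon\le K^{-6}$,
\[
N^*\ge\sigma^2\cR(S)/33 .
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:main}. \end{proof}

The second term of the upper bound does not depend on $\sigma$. The first contains no barrier height, no mixing time and no function of $\varepsilon$. Thus the theorem gives a precise answer, in this model, to the question of how rough the estimates may be. An energy error of variance of order $\log k$ at the $k$th mode can be tolerated, after refinements of comparable total price. The proof of the lower bound exhibits a target on which the queries of every accurate sampler must achieve this precision.

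For an individual $U\in\cU$, define the \emph{noise cost}
\[
\mathcal C(U)=\sup_{\varepsilon>0,\ G\ge\|\nabla U\|_\infty}\ \limsup_{\sigma\to\infty}\ \sigma^{-2}\inf\E_UN .
\]
The infimum is over $\varepsilon$-accurate samplers. These may be tuned to be fast at $U$, but they must be accurate on all of $\cU_G$.

\begin{theorem}\label{thm:inst}
For all $d,S,\lambda$ and $U\in\cU$, we have $\cM(\pi_U)\le\mathcal C(U)\le C\,\cM(\pi_U)$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:main}. \end{proof}

Expanding \eqref{eq:MT} to second order gives the Poincar\'e inequality $\Var_pf\le\cE(f)$. Inequalities of that kind are what one optimizes when designing Langevin diffusions \cite{LPRSS}, but they do not determine $\mathcal C(U)$. For the uniform law on $K$ points at mutual distance $D$, the complete graph gives a Poincar\'e inequality at price at most $D^2/2$. The bumps in Appendix~\ref{app:Kd} show that $\cM(p)\ge cD^2K/\log K$.

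For the worst configuration of a given size, explicit networks give exact samples with no polynomial overhead. Write
\[
\Phi(K,d)=1+\frac{K^{1-2/d}}{\log K}.
\]

\begin{theorem}\label{thm:Kd}
Let $S\subset\R^d$ have $K$ points and diameter at most $D$. With either oracle, there is an exact sampler with
\[
\sup_U\E_UN\le C\big(B^2D^2\,\Phi(K,d)+K\big).
\]
Conversely, if $G\ge18K^{1/d}(\log K)/D$, there are such a set $S$ and weights $\lambda$ for which every exact sampler using the Gaussian oracle has $\E_UN\ge c\,\sigma^2D^2\Phi(K,d)$ at $U=0$. If also $\sigma\ge G$, the two bounds agree up to a universal constant.
\end{theorem}
\begin{proof} See Appendix~\ref{app:Kd}. \end{proof}

For comparison, consider estimating all differences $U(x)-U(y)$ on $S$ to within $1$, with probability $2/3$. On the separated set of Appendix~\ref{app:Kd}, each of $K$ disjoint bumps of height $3$ must be distinguished from $U=0$. By \eqref{eq:kl}, this takes at least $c\sigma^2D^2K^{1-2/d}$ queries. For $d\ge3$, any method that first learns the weights therefore loses a factor $\log K$.

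\section{Examples}\label{sec:ex}

\subsection{Arbitrary landscapes in the plane}

In the plane, nothing needs to be known about the modes. They may even form a continuum, as they do in the inverse PDE example of \cite{LLZZ}.

\begin{corollary}\label{cor:plane}
Let $\lambda$ be a known probability measure on $\R^2$ whose support has diameter at most $D$, and let $\tau>0$. With either oracle, an exact sample from the law proportional to $e^{-U/\tau}d\lambda$ takes at most $C(1+B^2D^2/\tau^2)$ expected queries. If $\lambda$ is uniform on a disc of diameter $D$ and the oracle is Gaussian, every exact sampler needs at least $\sigma^2D^2/(16\tau^2)$ expected queries at $U=0$.
\end{corollary}
\begin{proof}
Dividing the replies by $\tau$ reduces to $\tau=1$. Let $S$ be a maximal $1/B$-separated subset of the support, so that $K\le(1+2BD)^2$. Weight each point by the $\lambda$-mass of its Voronoi cell. Draw $y\in S$ by Theorem~\ref{thm:Kd} (trivially if $K=1$), and then draw $x$ from $\lambda$ conditioned on the cell of $y$.

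Since $B|x-y|\le1$, mixing the coin of Appendix~\ref{app:sim} with a fair coin gives heads with probability $(2+U(x)-U(y))/4$. Accept $x$ if a Poisson$(4)$ number of these coins all show tails, and otherwise restart. The acceptance probability is $e^{U(y)-U(x)-2}\ge e^{-3}$. The accepted point therefore has the required law, at the stated cost.

For the lower bound, use $F(x)=t\langle e,x\rangle$ in \eqref{eq:kl}, with $|e|=1$, and let $t\to0$. The variance of $\langle e,x\rangle$ on the disc is $D^2/16$.
\end{proof}

\subsection{High-dimensional wells of unknown shape}

We now let the volumes of the wells be unknown too. Suppose the points of $S$ are $4r$-separated, and put $\ball_k=\ball(x_k,r)$. Consider all $U\in\cU_G$ with the following properties.
\begin{enumerate}
\item Convexity in each well. On $\ball_k$, $U$ agrees with an $m$-strongly convex function $U_k:\R^d\to\R$ whose gradient is $L$-Lipschitz.
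\item Approximate location. $U_k(x_k)\le\min U_k+d$.
\end{enumerate}
The depths, the shapes and the landscape between the wells are otherwise arbitrary. The target has density proportional to $e^{-U}$ on $\bigcup_k\ball_k$. Let $N^*_{\rm w}$ be the minimax expected cost of total variation error $\varepsilon$ on this class.

\begin{theorem}\label{thm:wells}
Let $0<\varepsilon\le K^{-6}$ and $\ell=\log(KdL/(m\varepsilon))$. Suppose $r\ge C_1\sqrt{(d+\ell)/m}$ for a large universal constant $C_1$. For all $G$ above a threshold depending only on $S,r,m$,
\[
c\,\sigma^2\cR(S)\le N^*_{\rm w}\le C\sigma^2\Big(\cR(S)+\frac{Kd\,\ell^4}{m}\Big)+\mathrm{poly}\big(K,d,L/m,G^2\cR(S),1/\varepsilon\big).
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:wells}. \end{proof}

By \eqref{eq:pack}, $\cR(S)\ge cKr^2/\ell$. The coefficients of $\sigma^2$ thus always agree up to a factor $C\ell^5$. They agree up to a universal constant once $r^2\ge d\ell^5/m$.

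\subsection{Noisy energies}

Suppose instead that a query at $x\in S$ returns $\cN(U(x),\sigma_0^2)$, as in the swapping step of \cite{Deng,LLZZ}. Estimating $U(x_k)$ with variance $\frac12\log\max\{k,2\}$ measures an admissible star network with $O(\sigma_0^2K/\log K+K)$ queries. A wire of resistance $s$ between any two points takes $O(1+\sigma_0^2/s)$ queries.

The pilot uses geometry only through \eqref{eq:rho} below. That inequality holds for $j<J$ with $\sigma_0^2$ in place of $\rho_j^2$ and $C\sigma_0^2K/\log K$ in place of $\cR(S)$. An exact sample therefore takes $O(\sigma_0^2K/\log K+K)$ expected queries, for arbitrary energies. Lowering one energy at a time by $3\log K$, as in Appendix~\ref{app:Kd}, shows that $\sigma_0^2K/(9\log K)$ are necessary.

\section{Conclusion}\label{sec:con}

Even when exploration is free, giving the modes their correct weights costs $\Theta(\sigma^2\cR(S))$ noisy gradients in the noise-dominated regime. No choice of temperatures, momenta or gradient-based swapping rule improves this order. The bias correction used in replica exchange attains it when applied to all modes at once, on a suitable network.

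Several limitations remain. Outside Corollary~\ref{cor:plane}, approximate locations of the modes are given. The lower bounds concern exact or high-accuracy sampling, and constant accuracy may be cheaper by logarithmic factors. We have not optimized the constants or the additive term in Theorem~\ref{thm:main}, and we do not bound the time needed to compute an optimal network for a general $S$. It would be interesting to know whether wires alone always attain $\cR(S)$ up to a constant. This would make Theorem~\ref{thm:main} a statement about exact samplers.

\appendix

\section{Proof of Lemma \ref{lem:sim}}\label{app:sim}

\emph{Part (a).} Since $\cE\le\cE_\nu$, adding independent Gaussian noise turns a measurement with $\cE_\nu$ into one with $\cE$. So assume $\cE=\cE_\nu$.

The map $\nabla F\mapsto F|_S$, modulo constants, extends continuously to the closure of $\{\nabla F:F\in\cU\}$ in $L^2(\nu;\R^d)$, and $\cE_\nu$ is the squared quotient norm. Choose an orthonormal basis $\psi_1,\dots,\psi_{K-1}$ of the orthogonal complement of its kernel. The images of these vectors are $\cE_\nu$-orthonormal. In that basis, $U|_S$ has coordinates $b=\int\Psi\nabla U\,d\nu$, where $\Psi(x)$ is the matrix with rows $\psi_i(x)$. A measurement is therefore a draw from $\cN(b,I)$. Note that $\int\Psi\Psi^\top d\nu=I$.

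Query $n$ independent points from the probability measure $\omega\,d\nu$, where
\[
\omega=\frac1{2|\nu|}+\frac{\|\Psi\|_F^2}{2(K-1)},
\]
and average $\Psi Y/\omega$ over the replies $Y$. Given the points, the average has law $\cN(\widehat b,\sigma^2\widehat A/n)$, where $\widehat b$ and $\widehat A$ are the empirical means of $\Psi\nabla U/\omega$ and $\Psi\Psi^\top/\omega^2$. Since $1/\omega\le2|\nu|$ and $\|\Psi\|_F^2/\omega\le2K$,
\[
\E|\widehat b-b|^2\le\frac{2KG^2|\nu|}{n},\qquad
\E\widehat A\preceq2|\nu|I,\qquad
\E\|\widehat A-\E\widehat A\|_F^2\le\frac{16K^2|\nu|^2}{n}.
\]
Thus $\widehat A\preceq3|\nu|I$ except with probability $16K^2/n$. On this event, and for $n\ge3\sigma^2|\nu|$, we add the missing covariance $I-\sigma^2\widehat A/n$, as in \cite{LLZZ}. The result has conditional law $\cN(\widehat b,I)$. The total variation error is at most $16K^2/n+(2KG^2|\nu|/n)^{1/2}$, which proves (a).

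\emph{Part (b).} Assume $a\ne b$. Let $e=(a-b)/|a-b|$ and $\mu=(U(a)-U(b))/(B|a-b|)\in[-1,1]$. We first construct a coin with heads probability $(2+\mu)/4$. Choose $x$ uniformly on $[a,b]$ and put $g=\langle e,\nabla U(x)\rangle/B$, so that $\E g=\mu$. It suffices to produce, given $x$, heads with probability $(2+g)/4$.

For a bounded oracle with reply $Y$, use the probability $(2+\langle e,Y\rangle/B)/4$. For the Gaussian oracle, adding noise to $\langle e,Y\rangle/B$ gives $\cN(g,1)$. Its sign is a coin of bias $\Phi_0(g)$, where $\Phi_0$ is the standard normal distribution function. We use a theorem of Nacu and Peres \cite{NP}: if $\varphi$ is real analytic on a closed interval in $(0,1)$ and takes values in $(0,1)$, then a $\varphi(q)$-coin can be simulated from $q$-coins, with an expected number of tosses bounded on that interval. Apply it to $\varphi=(2+\Phi_0^{-1})/4$ on $[\Phi_0(-1),\Phi_0(1)]$. With either oracle, our coin takes $O(1)$ expected queries.

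Next we use Poisson rejection, as in \cite{BPR,CCDR}. Propose $z$ with density proportional to $e^{2|z|-z^2/2}$, and toss a Poisson$(4|z|)$ number of coins. Accept if $z>0$ and all show heads, or if $z<0$ and all show tails. The acceptance probability is $e^{\mu z-2|z|}$, and its average is at least $1/(2e^2)$. We obtain an exact draw from $\cN(\mu,1)$ with $O(1)$ expected queries.

Average $\lceil B^2|a-b|^2/s\rceil$ such draws, multiply by $B|a-b|$, and add the missing variance. This measures one wire. For a graph, measure all wires independently and fit the vertex values by weighted least squares. The error is Gaussian with the graph Laplacian as precision matrix, so its increments have the effective resistances as variances. \qed

\section{Proof of Lemma \ref{lem:regen}}\label{app:regen}

We use truncation and equilibrium measures, two classical tools of potential theory \cite{Maz}, together with the second moment of the chaos.

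\emph{Step 1: tails of a Green function.} Write $\cE(f,g)=f^\top\Lap g$ and let $\Gamma=(\Lap+\diag p)^{-1}$. Fix $x$ and put $u=\Gamma(x,\cdot)$. Evaluating $(\Lap+\diag p)u=\mathbf1_x$ at a minimizer of $u$ shows that $u\ge0$. Summing the same identity gives $\E_pu=1$.

For $s\ge0$ and $g=\min\{u,s\}$, an edge-by-edge comparison gives
\[
\cE(g)\le\cE(u,g)=g(x)-\E_p[ug]\le s .
\]
By \eqref{eq:MT}, $e^s\,p(u\ge s)\le\E_pe^g\le e^{1+s/2}$. So under $p$, the variable $u$ is stochastically dominated by $2+2T$, with $T$ standard exponential. In particular,
\begin{equation}\label{eq:green}
\Var_pu\le19,\qquad\E_pe^{u/4}\le2\sqrt e .
\end{equation}

\emph{Step 2: a nonnegative covariance.} Let $\phi_0=1,\phi_1,\dots,\phi_{K-1}$ be an orthonormal basis of $L^2(p)$ with $\Lap\phi_i=\alpha_i(\diag p)\phi_i$. The Poincar\'e inequality implied by \eqref{eq:MT} gives $\alpha_i\ge1$ for $i\ge1$. Define $H(x,y)=\sum_{i\ge1}\phi_i(x)\phi_i(y)/\alpha_i$. Then $H(x,x)+H(y,y)-2H(x,y)$ is the effective resistance of $\cE$. Moreover,
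\[
H(x,y)-\Gamma(x,y)+1=\sum_{i\ge1}\frac{\phi_i(x)\phi_i(y)}{\alpha_i(\alpha_i+1)} .
\]
This kernel is positive semidefinite, and its diagonal is at most
\[
2\sum_{i\ge1}\frac{\phi_i(x)^2}{(\alpha_i+1)^2}=2\Var_p\Gamma(x,\cdot)\le38 .
\]
All its entries are therefore at most $38$ in absolute value. It follows that $0\le H(x,y)+39\le\Gamma(x,y)+76$.

In \eqref{eq:chaos} we may take $\Sigma_{xy}=(H(x,y)+39)/320$, which is positive semidefinite and has nonnegative entries. By \eqref{eq:green} and Jensen's inequality,
\begin{equation}\label{eq:energy}
\sum_{x,y}p(x)p(y)e^{4\Sigma_{xy}}\le e^{19/20}(2\sqrt e)^{1/20}<3 .
\end{equation}

\emph{Step 3: level sets.} For any probability vector $\mu$, we have $\Lap\Sigma\mu=(\mu-p)/320$. At a maximizer $z$ of $\Sigma\mu$, the left side is nonnegative, so $\mu(z)\ge p(z)>0$. Thus $\Sigma\mu$ attains its maximum on the support of $\mu$.

Suppose $A=\{y:\Sigma_{xy}\ge s\}$ is nonempty, and let $\mu_*$ minimize $\mu^\top\Sigma\mu$ over probability vectors on $A$. By first-order optimality, $\Sigma\mu_*$ equals $\mu_*^\top\Sigma\mu_*$ on the support of $\mu_*$. Hence every probability vector $\mu$ on $A$ satisfies
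\[
\mu^\top\Sigma\mu\ge\mu_*^\top\Sigma\mu_*\ge(\Sigma\mu_*)(x)\ge s .
\]
Put $W=\sum_{y,z}M(y)M(z)e^{3\Sigma_{yz}}$. Jensen's inequality, applied with $\mu=M|_A/M(A)$, gives $W\ge M(A)^2e^{3s}$. This holds for all $x$, all $s$ and every realization of $M$.

\emph{Step 4: regeneration.} Since $\Sigma$ has nonnegative entries, $|M|\le\sqrt W$. For every $x$,
\[
\sum_zM(z)e^{\Sigma_{xz}}=|M|+\int_0^\infty e^sM\{z:\Sigma_{xz}\ge s\}\,ds\le3\sqrt W .
\]
By \eqref{eq:chaos}, $|\kappa|\ge|M|/(3\sqrt W)$. Also $\E[M(y)M(z)]=p(y)p(z)e^{\Sigma_{yz}}$, so $\E W<3$ by \eqref{eq:energy}. Finally, Cauchy--Schwarz gives
\[
1=(\E|M|)^2\le\E\big[|M|/\sqrt W\big]\;\E\big[|M|\sqrt W\big]\le3\,\E|\kappa|\cdot\E W\le9\,\E|\kappa| .
\]
This proves the lemma. \qed

\section{Proof of Lemma \ref{lem:pilot}}\label{app:pilot}

The construction combines a chaining tree \cite{Tal} with a shrinking population of candidates, in the spirit of median elimination \cite{EMM}. Write $p=\pi_U$.

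\emph{The tree.} Let $J=\lceil\log_2K\rceil$ and $T_j=\{x_k:k\le\min(2^j,K)\}$, so that $T_0=\{x_1\}$ and $T_J=S$. Let $\rho_j=\max_{x\in S}\operatorname{dist}(x,T_j)$. For $j<J$ we have $\rho_j=r_{2^j+1}$, and \eqref{eq:pack} gives
\begin{equation}\label{eq:rho}
\rho_j^2\le9\,\cR(S)\,(j+1)2^{-j}.
\end{equation}
The nodes of level $j$ are the pairs $(j,v)$ with $v\in T_j$. For $j\ge1$, the parent of $(j,v)$ is $(j-1,v')$, where $v'$ is a point of $T_{j-1}$ nearest to $v$. The \emph{cell} of a node is the set of its descendants in $T_J=S$. The cells of each level partition $S$. Call a node of level $j$ \emph{heavy} if its cell has $p$-mass at least $2^{-j/10}$.

\emph{The procedure.} Let $t$ and $j_0$ be large universal constants. Take a measurement $\widehat U$ with $t\cE_0$. Set $w_{J+1}=\lambda$ and $n_j=\lceil2^{j/2}\rceil$. For $j=J,J-1,\dots,j_0+1$, perform the following stage.
\begin{enumerate}
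\item For each $x$ in the support of $w_{j+1}$, let $y$ be a nearest point of $T_j$. Let $\widehat U_j(x)$ be $\widehat U(y)$ plus a fresh draw from $\cN(U(x)-U(y),1/t)$. No draw is made if $x=y$, as is always the case when $j=J$.
\item Draw $n_j$ independent particles from $q_j\propto w_{j+1}e^{-\widehat U_j}$. If $N_j(x)$ of them equal $x$, put $w_j(x)=w_{j+1}(x)N_j(x)/(n_jq_j(x))$, with $w_j(x)=0$ when $N_j(x)=0$.
\item Mark each node of level $j$ whose cell contains one of these particles.
\end{enumerate}
Also mark all nodes of level at most $j_0$. Join each node of level $j\ge1$ to its parent by a wire, of resistance $j^{-2}$ if the node is marked and $j^3$ otherwise. Wires of length zero are omitted. Let $\cE_1$ be the sum of $\cE_0$ and these wires. The output will be $C\cE_1$.

There are $O(K)$ wires in all. By \eqref{eq:rho}, their total wire price, including those measured during the stages, is at most
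\[
\sum_{j<J}t\,n_{j+1}\rho_j^2+\sum_{j=1}^J\big((n_j+2^{j_0})j^2+2^jj^{-3}\big)\rho_{j-1}^2\le C\cR(S).
\]

\emph{With probability at least $1/2$, all heavy nodes are marked.} Additive constants do not affect the procedure, so assume $\widehat U(x_1)=U(x_1)$. The error at $x_k$ has variance at most $(\log k)/t$. For $k\ge2$, its absolute value exceeds $(\log k)/40$ with probability at most $2k^{-t/3200}$. At stage $j$ there are at most $n_{j+1}$ wire errors, and each exceeds $(j\log2)/40$ in absolute value with conditional probability at most $2e^{-ctj^2}$.

Call stage $j$ \emph{accurate} if $|\widehat U_j-U|\le(j\log2)/20$ on the support of $w_{j+1}$. For large $t$, a union bound shows that all stages are accurate with probability at least $3/4$.

Let $Z=\sum_x\lambda(x)e^{-U(x)}$ and $\mu_{J+1}=p$. Define $\mu_j=w_je^{-U}/Z$ if stages $J,\dots,j$ are all accurate, and $\mu_j=\mu_{j+1}$ otherwise. The accuracy of a stage is determined before its particles are drawn, so $(\mu_j)$ is a martingale as $j$ decreases. In the first case of the definition, $\mu_{j+1}/q_j\le2^{j/10}|\mu_{j+1}|$. Hence, for each $A\subset S$, the conditional variance of $\mu_j(A)$ is at most
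\[
2^{-2j/5}\,\mu_{j+1}(A)\,|\mu_{j+1}| .
\]
Taking $A=S$ gives $\E|\mu_j|^2\le\prod_{i\ge1}(1+2^{-2i/5})$. Summing over the cells of level $j$ and over the martingale increments then gives
\[
\E\sum_{A\text{ of level }j}\big(\mu_j(A)-p(A)\big)^2\le C\,2^{-2j/5},
\]
with $C$ independent of $j_0$. If all stages are accurate and a heavy node of level $j$ is unmarked, this sum of squares is at least $2^{-j/5}$. That event has probability at most $C2^{-j/5}$. Choose $j_0$ so that the sum of these bounds over $j>j_0$ is at most $1/4$.

\emph{If all heavy nodes are marked, then $C\cE_1$ satisfies \eqref{eq:MT}.} Suppose $\cE_1(f)\le1$ and $f(x_1)=0$. Let $A\subset S$ have $p(A)=e^{-s}$, and put $j_1=\min\{J,\lceil20s/\log2\rceil\}$. By admissibility, $|f|\le\sqrt{20s+1}$ on $T_{j_1}$.

For the wire $e$ from a node to its parent, let $s_e$ be its resistance, $\Delta_ef$ the increment of $f$ along it, and $\theta_e$ the probability of the node's cell under $p(\cdot\mid A)$. Telescoping from level $J$ to level $j_1$ and applying Cauchy--Schwarz,
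\[
\big|\E_p[f\mid A]\big|\le\sqrt{20s+1}+\Big(\sum_{\text{level}(e)>j_1}\theta_e^2s_e\Big)^{1/2}\Big(\sum_e\frac{(\Delta_ef)^2}{s_e}\Big)^{1/2}.
\]
The last factor is at most $1$. At each level, the $\theta_e$ sum to $1$, so the marked nodes of level $j$ contribute at most $j^{-2}$ to the first sum. An unmarked node of level $j>j_1$ has $\theta_e\le e^s2^{-j/10}\le2^{-j/20}$, so these nodes contribute at most $j^32^{-j/20}$. Both bounds are summable. Therefore $|\E_p[f\mid A]|\le C\sqrt{1+s}$.

Taking $A=\{f\ge u\}$ and $A=\{f\le-u\}$ gives $p(|f|\ge u)\le2e^{1-u^2/C}$ for all $u\ge0$. This sub-Gaussian tail bound implies $\log\E_pe^{z(f-\E_pf)}\le Cz^2/2$ for all real $z$. By homogeneity, this is \eqref{eq:MT} for $C\cE_1$. \qed

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:inst}}\label{app:main}

\emph{Upper bound in Theorem~\ref{thm:main}.} Choose an admissible $\cE_0$ supported by a measure of mass at most $2\cR(S)$. Each round uses two measurements with networks of price at most $C\cR(S)$. Simulate these by Lemma~\ref{lem:sim}(a) with $\delta=\varepsilon/100$, and simulate the single wires of the pilot by Lemma~\ref{lem:sim}(b). The expected cost of a round obeys the claimed bound.

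Couple the simulated and ideal rounds independently, each pair disagreeing with probability at most $2\delta$. By Lemma~\ref{lem:exact}, a disagreement occurs before the ideal sampler stops with probability at most $72\delta\le\varepsilon$. A simulated round regenerates with probability at least $1/18-2\delta\ge1/30$. Wald's identity now bounds the total cost.

\emph{Lower bound in Theorem~\ref{thm:main}.} Choose $U\in C_c^\infty$ with $\pi_U(x_k)\propto k^{-2}$. An $\varepsilon$-accurate sampler has $\widehat\pi_U(x_1)\ge3/5-1/64\ge1/2$.

Let $k\ge2$, and let $F\in C_c^\infty$ satisfy $F(x_k)-F(x_1)=8\log k$ and $U-F\in\cU_G$. Then $\pi_{U-F}(x_1)\le k^{-6}$, and hence $\widehat\pi_{U-F}(x_1)\le2k^{-6}$. The relative entropy between Bernoulli laws with parameters $\alpha$ and $\beta$ is at least $\alpha\log(1/\beta)-\log2$. So \eqref{eq:kl} gives
\begin{equation}\label{eq:test}
\int|\nabla F|^2d\nu_U\ge2\Big(\tfrac12\log\frac{k^6}2-\log2\Big)\ge2\log k .
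\end{equation}
Suppose that no $G_0$ exists. Then there are measures of mass at most $\cR(S)/33$ that satisfy \eqref{eq:test} along a sequence $G\to\infty$. A vague limit point $\nu$ has mass at most $\cR(S)/33$, and satisfies \eqref{eq:test} for every $F\in C_c^\infty$ with $F(x_k)-F(x_1)=8\log k$. The resistance between $x_1$ and $x_k$ in $\cE_\nu$ is then at most $32\log k$. Thus $32\cE_\nu$ is admissible and has price at most $32\cR(S)/33$. Since $\cR(S)>0$ by \eqref{eq:pack}, this is a contradiction. \qed

\emph{Upper bound in Theorem~\ref{thm:inst}.} The number $\cM(\pi_U)$ is finite by Lemma~\ref{lem:pilot}, and positive by the Poincar\'e inequality for linear functions. Choose $\cE$ satisfying \eqref{eq:MT} for $\pi_U$, supported by a measure of mass at most $2\cM(\pi_U)$. Run the sampler with this fixed network in place of the pilot.

For every potential, \eqref{eq:kernel} gives $|\kappa|\ge a_0:=\exp(-\frac12\max_{x,y}R(x,y))$. For $\varepsilon<1$, use Lemma~\ref{lem:sim}(a) with $\delta=\varepsilon a_0/100$. The coupling above shows that the sampler is $\varepsilon$-accurate on $\cU_G$. At $U$, it takes $O(1)$ expected rounds by Lemma~\ref{lem:regen}. Each round costs $C\sigma^2\cM(\pi_U)$ plus a term independent of $\sigma$.

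\emph{Lower bound in Theorem~\ref{thm:inst}.} By the definition of $\mathcal C(U)$, there are samplers with $\varepsilon_n\to0$ and $G_n\to\infty$ whose measures $\nu_U$ have mass at most $\mathcal C(U)+1/n$. Let $\nu$ be a vague limit point of these measures. For each $F\in C_c^\infty$, the output laws at $U$ and $U-F$ converge to $\pi_U$ and $\pi_{U-F}$. Passing to the limit in \eqref{eq:kl} gives
\[
\log\E_{\pi_U}e^F-\E_{\pi_U}F\le\frac12\int|\nabla F|^2d\nu .
\]
The left side is positive unless $F|_S$ is constant. Hence $\cE_\nu$ is a network satisfying \eqref{eq:MT}, and $\cM(\pi_U)\le|\nu|\le\mathcal C(U)$. \qed

\section{Proof of Theorem \ref{thm:Kd}}\label{app:Kd}

For the upper bound, we construct a graph with $O(K)$ wires, total wire price at most $CD^2\Phi(K,d)$, and $R(x_1,x_k)\le C\log k$. A constant multiple of it is admissible, so also $\cR(S)\le CD^2\Phi(K,d)$. Every network used by the sampler is then induced by wires. Lemmas~\ref{lem:sim}(b), \ref{lem:pilot} and~\ref{lem:exact}, with Wald's identity, give the claim.

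\emph{The case $d\ne2$.} Comparing volumes gives $r_k\le3Dk^{-1/d}$. Use the tree of Appendix~\ref{app:pilot}, with resistance
\[
s_j=1+J\,2^{-(J-j)/6}
\]
at level $j$. Then $\sum_{i\le j}s_i\le j+CJ2^{-(J-j)/6}\le Cj$, which gives the resistance bound. The wire price is at most $36D^2\sum_{j\le J}2^{j(1-2/d)}/s_j$. For $d=1$, this is $O(D^2)$. For $d\ge3$, we have $1-2/d\ge1/3$, so it is at most
\[
\frac{CD^2K^{1-2/d}}{J}\sum_{j\le J}2^{-(J-j)/6}\le\frac{CD^2K^{1-2/d}}{\log K}.
\]

\emph{The case $d=2$.} Here all scales share one set of queries. Cover $\ball(x_1,2D)$ by a square grid of mesh $\eta=D/\sqrt K$, with $O(K)$ edges of resistance $1$. Their wire price is $O(D^2)$. Let $\widetilde f$ be the bilinear interpolant of the values of $f$ at the grid nodes. The integral $\int|\nabla\widetilde f|^2$ is at most the energy of $f$ on the grid edges.

Write $\bar f(x,\rho)$ for the mean of $\widetilde f$ on $\ball(x,\rho)$. Then $\bar f(x_k,D/k)=\sum_z\theta_{kz}f(z)$ is a convex combination of the values at $O(1+K/k^2)$ nodes within distance $D/k+2\eta$ of $x_k$. Join $x_k$ to each such node $z$ by a wire of resistance $1/\theta_{kz}$. This adds $O(K)$ wires, of total wire price at most $\sum_k(D/k+2\eta)^2=O(D^2)$.

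Suppose $f$ has total energy at most $1$. We claim that
\[
|f(x_k)-\bar f(x_k,D/k)|\le1,\qquad
|\bar f(x_k,D/k)-\bar f(x_k,D)|\le\sqrt{\log k},\qquad
|\bar f(x_k,D)-\bar f(x_1,D)|\le1 .
\]
The first bound is Jensen's inequality. For the second, Cauchy--Schwarz in polar coordinates shows that the means of $\widetilde f$ on concentric circles of radii $\rho/k$ and $\rho$ differ by at most $\sqrt{(\log k)/(2\pi)}$. Now average over $\rho\in[0,D]$ with density $2\rho/D^2$. For the third, translate the disc from $x_1$ to $x_k$, a distance at most $D$. Along the way, the mean of $|\nabla\widetilde f|$ on the disc is at most $1/(\sqrt\pi D)$.

Together with the first bound for $k=1$, these give $R(x_1,x_k)\le(3+\sqrt{\log k})^2\le C\log k$.

\emph{Lower bound.} Let $r=(D/2)K^{-1/d}$. By comparing volumes, a ball of radius $D/2$ contains $K$ points at mutual distance at least $r$. Give them equal weights and take $U=0$. Let $F_i$ be a smooth bump of height $3\log K$ at the $i$th point, supported in the open ball of radius $r/2$ around it, with gradient at most $9(\log K)/r\le G$. Then
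\[
\KL(\pi_0\|\pi_{-F_i})\ge2\log K-\frac{3\log K}{K}\ge\frac{\log K}2 .
\]
The supports are disjoint. Summing \eqref{eq:kl} over $i$ therefore yields
\[
\E_0N\ge\frac{\sigma^2Kr^2}{81\log K}=\frac{\sigma^2D^2K^{1-2/d}}{324\log K}.
\]
Alternatively, take a set containing two points at distance $D$, each of probability at least $1/4$. A linear perturbation in their direction, with slope tending to zero, gives $\E_0N\ge\sigma^2D^2/16$. The better of the two examples gives the stated bound.

Finally, if $\sigma\ge G\ge18K^{1/d}(\log K)/D$, then $B=\sigma$ and $\sigma^2D^2\Phi(K,d)\ge K$. So the bounds match. \qed

\section{Proof of Theorem \ref{thm:wells}}\label{app:wells}

\emph{Lower bound.} Choose $U\in C_c^\infty$ equal to $m|x-x_k|^2/2+2\log k$ on each $\ball_k$. The wells then have probabilities proportional to $k^{-2}$. Radial interpolation gives a smooth $3$-Lipschitz map $\Theta$ that sends each $\ball_k$ to $x_k$ and is the identity outside $\bigcup_k\ball(x_k,2r)$.

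For $F\in C_c^\infty$ and $G$ large enough, $U-F\circ\Theta$ belongs to the class, and its $k$th well has weight proportional to $k^{-2}e^{F(x_k)}$. Also,
\[
\int|\nabla(F\circ\Theta)|^2d\nu_U\le9\int|\nabla F|^2d(\Theta_\#\nu_U).
\]
Apply the lower bound argument for Theorem~\ref{thm:main} to the measure $9\Theta_\#\nu_U$ and the event that the output lies in $\ball_1$. It gives $N^*_{\rm w}\ge\sigma^2\cR(S)/297$.

\emph{Sampling within a well.} Let $\delta=e^{-C_2\ell}$, with $C_2$ a large constant chosen before $C_1$. For $a\ge0$, put
\[
b=m+a,\qquad V_a=U_k-U_k(x_k)+\tfrac a2|\cdot-x_k|^2 .
\]
Since $V_a(x_k)=0$ and $V_a\ge-d$, the minimizer $z$ of $V_a$ satisfies $b|z-x_k|^2\le2d$.

Run the unadjusted Langevin algorithm for $V_a$, started from $\cN(x_k,I/(L+a))$. Its initial relative entropy is $\KL_0\le d+(d/2)\log(L/m)$. By \cite{VW}, for step size $\eta\le b/(4(L+a)^2)$, the relative entropy after $n$ steps is at most
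\[
e^{-b\eta n}\KL_0+8\eta d(L+a)^2/b .
\]
With $\eta=\delta^2b/(16d(L+a)^2)$, time $n\eta=O(\ell/b)$ gives total variation error at most $\delta$. The number of steps is $e^{O(\ell)}$.

Each step is a $(1-\eta b)$-contraction fixing $z$, followed by Gaussian noise. Hence every iterate has mean square distance $O(d/b)$ from $z$, and is an $O(b^{-1/2})$-Lipschitz function of standard Gaussians. For large $C_1$, Gaussian concentration shows that all iterates stay in $\ball_k$, except with probability $\delta$. Inside $\ball_k$, a step is reproduced exactly by averaging $\lceil\sigma^2\eta/2\rceil$ replies and injecting only the missing thermal noise, as in \cite{LLZZ}. A draw with error $2\delta$ therefore takes $C\sigma^2\ell/m+e^{O(\ell)}$ queries.

\emph{The volume of a well.} We estimate $F_k=\log\int e^{-V_0}$ by Gaussian cooling, as in \cite{GLL}. Convexity, smoothness and $|\nabla U_k(x_k)|^2\le2Ld$ give
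\[
\Big|\log\int e^{-V_a}-\frac d2\log\frac{2\pi}a\Big|\le\frac{Ld}{a}.
\]
Parametrize $b=me^u$ for $0\le u\le T$, where $T=O(\ell)$ is chosen so that the right side is at most $\delta$ at $u=T$. Let $W_u=b|X-x_k|^2/2$, where $X$ has density proportional to $e^{-V_a}$. Differentiating in $a$ shows that $F_k$ is within $\delta$ of a known constant plus $\int_0^T\E W_u\,du$.

By strong log-concavity, $\sqrt{2W_u}$ has mean at most $3\sqrt d$ and sub-Gaussian fluctuations with variance proxy $1$. Hence $\E W_u\le Cd$, and $W_u-\E W_u$ has sub-exponential norm at most $C\sqrt d$. It follows that
\[
\Big|\frac{d}{du}\E W_u\Big|=\big|\E W_u-\Var W_u\big|\le Cd .
\]
Split $[0,T]$ into $n=\lceil Cd\ell^3\rceil$ equal intervals. Draw $u_i$ uniformly from the $i$th interval, and estimate the integral by $(T/n)\sum_iW_{u_i}$, using independent samples. With exact samples this is unbiased, and each centered $W_{u_i}$ has sub-exponential norm at most $C\sqrt d$.

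Bernstein's inequality shows that the resulting estimate $F_k'$ is within $1$ of $F_k$ except with probability $\delta$. It also gives $\E(|F_k'-F_k|-1)_+\le\delta$. Using the approximate samples above changes the law of $F_k'$ by at most $2n\delta$ in total variation. One estimate costs $C\sigma^2d\ell^4/m+e^{O(\ell)}$ queries.

\emph{The sampler.} Compute one estimate $\widehat F_k$ for each well and set $\lambda(x_k)=e^{\widehat F_k}$. Except with probability $O(Kn\delta)$, all these estimates are within $1$ of the truth. Then repeat the following until acceptance.
\begin{enumerate}
\item Draw an index $k$ by Theorem~\ref{thm:main}, with accuracy $c\varepsilon$.
\item Compute a Poisson$(4)$ number of fresh estimates $F_k'$. For each, let $Y$ be $F_k'-\widehat F_k$ clipped to $[-2,2]$, and reject with probability $(2-Y)/4$. Accept if none causes a rejection.
\end{enumerate}
The acceptance probability is $e^{\E Y-2}\ge e^{-4}$, so $O(1)$ repetitions suffice in expectation. When $|\widehat F_k-F_k|\le1$, we have $\E Y=F_k-\widehat F_k+O(n\delta)$. The accepted index thus has probabilities proportional to $e^{F_k-U(x_k)}=\int e^{-U_k}$, up to total variation error $\varepsilon/2+O(Kn\delta)$.

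Finally, output a draw from the accepted well, taking $a=0$. The law proportional to $e^{-U_k}$ puts mass at most $\delta$ outside $\ball_k$. The total error is therefore at most $\varepsilon/2+O(Kn\delta)\le\varepsilon$ for large $C_2$. Adding the costs proves the upper bound. \qed

\end{document}
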